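# Smoothness of power densities and their adaptive estimation from size-biased data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ can be estimated by expanding one of its powers, usually $\sqrt f$, in wavelets. The theory of this method assumes that the expanded power is itself smooth, that $f$ is bounded away from zero, or that $f$ is flat near its zeros. We remove these assumptions. First, we determine how much smoothness a root retains: for $0<\gamma<1$, the map $F\mapsto F^\gamma$ sends the nonnegative functions of $B^s_{p,q}$ into $B^{\gamma s}_{p/\gamma,q/\gamma}$ if and only if $s<2+1/p$. This holds in every dimension and for all $0<p,q\le\infty$. Second, we construct one estimator of $\sqrt f$ from size-biased data whose powers are simultaneously optimal. On the unit interval, if some unknown power $f^b$ has unknown smoothness $s$, it estimates $f^a$, $a\ge1/2$, at the exact minimax rate $n^{-2s/(2s+1)}\vee n^{-2as/(s+b)}$, with no logarithmic loss. Finally, over Hölder classes in dimension $d$, linear expansions of the root stop being optimal beyond $s=3$, and thresholded expansions beyond $s=3d/(d-1)$.

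## 1. Introduction

In many sampling schemes, the chance that a unit is recorded depends on its value. If $f$ is the probability density function (p.d.f.) of interest, the data are then independent variables $Y_1,\dots,Y_n$ with p.d.f.

$$g(y)=\frac{w(y)f(y)}{\mu},\qquad \mu=\int wf, \tag{1}$$

for a known weighting function $w$. The constant $\mu$ has the classical estimator of Cox [9],

$$\hat\mu=n\Big/\sum_{i=1}^n \frac1{w(Y_i)}. \tag{2}$$

Efromovich [14] developed the minimax theory for $f$ in this model. For direct data, Pinheiro and Vidakovic [22] proposed to expand $\sqrt f$ in wavelets. Montoril, Pinheiro and Vidakovic [19] extended that proposal to model (1), to all powers $f^a$ with $a\ge1/2$, and to bases warped by a distribution function. They assume that $f$ is bounded away from zero and that $f^a$ lies in the Sobolev space $W_2^m$. For $a\neq1$ they obtain the nonadaptive rate $(\log n/n)^{(2m-1)/(2m+1)}$, and their numerical work favours $a=1/2$.

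This raises the question of which power one should expand. Theorems that put the smoothness on the expanded power cannot answer it, because the parameter space changes with the method. One needs to know what happens when one power is smooth, a second is expanded, and a third enters the loss.

The difficulty lies at the zeros of $f$. Glaeser [16] showed that the root of a nonnegative $C^2$ function is locally Lipschitz, and Lions and Villani [17] gave Sobolev versions of this second-order result. No further Hölder regularity is available, even for $f\in C^\infty$ and with a free choice of signs [5]. Ghisi and Gobbino [15] used higher smoothness to find the optimal integrability of the first derivative of a root. For signed functions and $p\ge1$, Bourdaud and Meyer [6] and Oswald [20] found the threshold $s<1+1/p$ for $F\mapsto|F|$. Powers $|F|^\gamma$ with $\gamma<1$ were studied by Sickel (see [25, Section 5.4]) and Mironescu [18].

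The statistical literature meets the same obstacle. The root–unroot method of Brown et al. [7] is analysed for densities bounded below. Patschkowski and Rohde [21] obtain pointwise rates that improve where $f$ is small, for smoothness at most two. Ray and Schmidt-Hieber [23, 24] go beyond two by requiring the derivatives of $f$ to be small wherever $f$ is. They show that their pointwise rates need such flatness, and they regard the failure to exploit higher classical smoothness as a limitation of the square-root transform.

Our first contribution is the exact range of Besov smoothness that survives taking a root (Theorem 1). The barrier at two is the case $p=\infty$ of a barrier at $2+1/p$. Nonlinear approximation is governed by small $p$, and in dimension one the barrier then disappears.

Our second contribution is a single estimator of the root that is minimax for all the losses $\|\hat f^a-f^a\|_2^2$, whichever power $f^b$ is smooth (Theorems 2 and 3). Some of the individual rates are classical, notably for $a=b=1$ and for Hellinger loss [3, 4]. For flat densities and $b=1$, the white noise bounds of [23] give the rates up to logarithms. To our knowledge, the general rate and its simultaneous attainment without flatness or logarithms are new.

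Section 2 presents the estimator and the main results. Section 3 compares linear, thresholded and warped expansions of the root. Section 4 contains final remarks, and Appendix A contains the proofs.

## 2. Root-based estimator

### 2.1. A brief review of Besov spaces

We work on $[0,1]^d$ or on the torus $\mathbb T^d$; the setting of [19] is $d=1$. We write $x\lesssim y$ if $x\le Cy$ for a constant that depends only on the fixed parameters.

Let $s>0$, $0<p,q\le\infty$, and let $N>s$ be an integer. With $\omega_N$ the modulus of smoothness of order $N$, put

$$\|F\|_{B^s_{p,q}}=\|F\|_p+\big\|\big(2^{js}\omega_N(F,2^{-j})_p\big)_{j\ge0}\big\|_{\ell_q}.$$

Different choices of $N$ give equivalent quasi-norms. One has $B^m_{2,2}=W_2^m$, and $B^s_{\infty,\infty}$ is the Hölder–Zygmund space.

Let $\mathcal P$ be the polynomials of total degree less than $N$. Let $\mathcal D_j$ be the dyadic subcubes of $[0,1)^d$ of side $2^{-j}$. For a dyadic cube $K$, let $|K|$ be its volume, $K^*$ the closed concentric cube with three times its side, and $\mathcal D_L(K)$ its descendants $L$ generations below. Define

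$$e_r(F,K)=\inf_{P\in\mathcal P}\Big(\frac1{|K^*|}\int_{K^*}|F-P|^r\Big)^{1/r},\qquad \|x\|_{j,p}=\Big(\sum_{K\in\mathcal D_j}|K|\,|x(K)|^p\Big)^{1/p},$$

with suprema for infinite exponents. We use two standard facts.

**(B1)** For all $0<p,q\le\infty$,

$$\|F\|_{B^s_{p,q}(\mathbb T^d)}\asymp\|F\|_p+\big\|\big(2^{js}\|e_p(F,\cdot)\|_{j,p}\big)_j\big\|_{\ell_q}.$$

This follows from Whitney's inequality [10, 11].

**(B2)** Let $1\le p\le\infty$ and $s>d/p$. Then $F\in B^s_{p,p}([0,1]^d)$ has a continuous extension to $[-1,2]^d$ with

$$\|F\|_\infty+\big\|\big(2^{js}\|e_\infty(F,\cdot)\|_{j,p}\big)_j\big\|_{\ell_p}\lesssim\|F\|_{B^s_{p,p}}.$$

On $\mathbb T^d$ this holds for the periodic extension. See [11] and [26, Section 3.5].

### 2.2. Regularized estimation of the root

Put $\vartheta=\sqrt{f/\mu}$. For a dyadic cube $I$, let

$$\|u\|_I^2=\int_Iu^2w,\qquad Z_I=\Big(\frac1n\sum_{i=1}^n\mathbb 1(Y_i\in I)\Big)^{1/2}.$$

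Thus $Z_I$ estimates $\|\vartheta\|_I$. A *partition* always means a finite partition into dyadic cubes. The misfit of $P\in\mathcal P$ on a dyadic cube $R$ is

$$\Gamma_R(P)=\sup_{T}\sum_{I\in T}\big\{n(Z_I-\|P\|_I)^2-12\big\}, \tag{3}$$

where $T$ runs over the partitions of $R$. This function of $P$ is continuous, coercive and at least $-12$. Let $\Gamma_R^*$ be its minimum and $\hat P_R$ a measurable minimizer.

Fix $A\ge1/2$, the largest power of interest, and put $\Lambda=12+6A$. Let $\hat S$ minimize $\sum_{R\in S}(\Gamma_R^*+\Lambda)$ over the partitions $S$ of $[0,1)^d$. Every term is at least $6A$, so only finitely many partitions compete. The estimator is

$$\hat\vartheta=\sum_{R\in\hat S}|\hat P_R|\,\mathbb 1_R,\qquad \hat f=\hat\mu\,\hat\vartheta^2. \tag{4}$$

It depends only on the data, $w$, $N$ and $A$. It needs neither a pilot estimate of $g$ nor a finest resolution level.

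A piecewise polynomial on a dyadic partition is a multiwavelet expansion [2] whose retained coefficients form a tree. Penalized selection of such trees follows Donoho [12] and Willett and Nowak [28]. Fitting piecewise polynomials to square roots of interval counts was used by Compton and Li [8] for Hellinger loss, with logarithmic factors. The superadditive form of (3) lets us remove the logarithms and localize the error.

### 2.3. Theoretical results

We begin with the regularity of roots.

**Theorem 1.** *Let $d\ge1$, $0<\gamma<1$, $0<p,q\le\infty$ and $s>0$. If $s<2+1/p$, then every nonnegative $F\in B^s_{p,q}(\mathbb T^d)$ satisfies*

$$\|F^\gamma\|_{B^{\gamma s}_{p/\gamma,\,q/\gamma}}\lesssim\|F\|_{B^s_{p,q}}^\gamma. \tag{5}$$

*If $s\ge2+1/p$, the left side is infinite for some nonnegative $F\in B^s_{p,q}(\mathbb T^d)$. For real-valued $F$, both statements hold for $|F|^\gamma$ with $1+1/p$ in place of $2+1/p$.*

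We claim no novelty for signed functions with $p\ge1$. The new points are the extra derivative gained from nonnegativity and the range $p<1$, which admits arbitrarily large $s$. For example, a periodic Hölder density of any order $s$ has $\sqrt f\in B^{s/2}_{\tau,\infty}$ whenever $s<2+2/\tau$.

For the statistical results, define

$$\rho=\min\Big\{\frac{2s}{2s+d},\ \frac{2as}{s+bd}\Big\}. \tag{6}$$

**Assumptions**

- **(a1)** $w$ is measurable and $1\le w\le W$.
- **(a2)** $f$ belongs to the class $\mathcal F$ of densities with $\|f^b\|_{B^s_{p,p}}\le U$, where $b>0$, $1\le p\le\infty$ and $d/p<s<N-d/2$. We set $\kappa=1$ if the norm is taken on $[0,1]^d$, and $\kappa=2$ if it is taken on $\mathbb T^d$.
- **(a3)** $\rho<(b+2\kappa a)/(bd+\kappa)$.

**Remark 1.** Rescaling $w$ does not change (1), so (a1) says only that $w$ is bounded away from zero and infinity. Nothing is assumed about the zeros of $f$.

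**Remark 2.** For $d=1$ and $a\ge1/2$, assumption (a3) always holds, because its right side is at least one.

Put $\varepsilon(Q)=\inf_{P\in\mathcal P}\sup_Q|\sqrt f-P|$. Call a dyadic cube $Q$ *active* if $Q=[0,1)^d$ or $n|Q|\varepsilon(Q)^2>1$. Let $\mathcal A$ be the set of active cubes. Apart from the unit cube, these are the cubes on which the root differs from every polynomial by more than the noise level.

**Theorem 2.** *Suppose (a1) holds. For every bounded density $f$, every $n\ge1$ and every $a\in[1/2,A]$,*

$$\mathbb E\|\hat f^a-f^a\|_2^2\le\frac Cn\sum_{Q\in\mathcal A}\ \sup_Qf^{2a-1},$$

*where $C$ depends only on $d,N,W$ and $A$.*

Each active cube thus costs the variance of one coefficient of $f^a$, and the same cubes serve for all $a$. The estimates behind Theorem 1 allow us to evaluate this sum.

**Theorem 3.** *Let $a\in[1/2,A]$ and suppose (a1)–(a3) hold. Then*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f^a-f^a\|_2^2\lesssim n^{-\rho}.$$

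*Conversely, under (a1) and (a2) with $U$ sufficiently large,*

$$\inf_{\tilde u}\sup_{f\in\mathcal F}\mathbb E\|\tilde u-f^a\|_2^2\gtrsim n^{-\rho},$$

*where the infimum is over all estimators.*

### 2.4. A few special cases

Let $d=1$.

1. The case $a=b$, $p=2$, $s=m$ is the problem of [19]. Theorem 3 gives the rate $n^{-2m/(2m+1)}$ for every such power, adaptively and without a lower bound on $f$.
2. For $b=1$, the smoothness is on $f$ itself. The same estimate then has mean integrated square error $n^{-2s/(2s+1)}$ and squared Hellinger risk $n^{-s/(s+1)}$. Both are optimal, so passing through the root costs nothing in rate.
3. The rate has an elbow at $a=(s+b)/(2s+1)$. Below it, the risk is driven by regions where $f$ is of order $n^{-s/(s+b)}$. No logarithm appears at the elbow.

## 3. Comparison of wavelet expansions of the root

We now take $w\equiv1$ and compare the kinds of expansion considered in [19] through their ideal risks, in the sense of Donoho and Johnstone [13]. Fix a periodized tensor-product Daubechies basis of class $C^1$ with $N>s$ vanishing moments. Let $V_J$ be its approximation spaces, and let $\beta_I$ be the coefficients of $\sqrt f$. Put

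$$\mathcal R_n^{\rm lin}=\inf_{J}\Big\{\inf_{u\in V_J}\|\sqrt f-u\|_2^2+\frac{2^{Jd}}n\Big\},\qquad \mathcal R_n^{\rm thr}=\sum_I\min\Big(\beta_I^2,\frac1n\Big).$$

For $d=1$, define $\mathcal R_n^{\rm warp}$ like $\mathcal R_n^{\rm lin}$, with $u\circ G$ in place of $u$, where $G$ is the distribution function of the data. The benchmark is the Hellinger minimax rate $n^{-s/(s+d)}$ for Hölder densities [3].

**Theorem 4.** *Uniformly over the densities in a ball of $B^s_{\infty,\infty}(\mathbb T^d)$,*

$$\mathcal R_n^{\rm lin}\lesssim n^{-s/(s+d)}\ \text{ if }s<3,\qquad \mathcal R_n^{\rm thr}\lesssim n^{-s/(s+d)}\ \text{ if }s(d-1)<3d.$$

*For the analytic density $f(x)=2\sin^2(\pi x_1)$,*

$$\mathcal R_n^{\rm lin}\gtrsim n^{-3/(3+d)},\qquad \mathcal R_n^{\rm thr}\gtrsim n^{-3/(2+d)},\qquad \mathcal R_n^{\rm warp}\gtrsim n^{-1/2}\quad(d=1\text{ for the last}).$$

*Hence the two upper bounds fail for $s>3$ and for $s(d-1)>3d$, respectively.*

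Ideal thresholding of the root is therefore optimal at every smoothness on the line, and for $s<6$ in the plane. Warping by $G$ coarsens the grid near the zeros of $f$, where the root is least regular. As a result, a linear warped expansion misses the benchmark for every $s>1$. This does not contradict the simulations of [19], which combine warping with a kernel pilot, thresholding and a very fine resolution level.

## 4. Conclusions and further remarks

A root keeps its proportional share of Besov smoothness exactly when $s<2+1/p$. As a consequence, in dimension one the power to be expanded need not be chosen. One nonlinear estimator of the square root is rate-optimal whichever power is smooth and whichever power $a\ge1/2$ is wanted.

Three questions remain open here. We have not treated weights that vanish or are unbounded. For $d\ge2$, we have not determined the minimax rate for general $(a,b)$ when (a3) fails. Finally, minimizing (3) is a nonconvex problem in a fixed number of variables, and we make no claim about running time.

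## Appendix A. Proofs of the theoretical results

We state four lemmas, prove the theorems, and then prove the lemmas.

For $P\in\mathcal P$ and a cube $K$, put

$$\Theta(P,K)=\Big(\sup_{K^*}|P|-2\inf_{K^*}|P|\Big)_+.$$

**Lemma 1.** *Let $\sup_{K^*}|P|=1$ and $L\ge1$. At most $C2^{L(d-1)}$ cubes $Q\in\mathcal D_L(K)$ have $\Theta(P,Q)>0$, and each of them satisfies $\sup_{Q^*}|P|\le C2^{-L}$. If $P\ge-2^{-2L}$ on $K^*$, the last bound improves to $C2^{-2L}$. Here $C=C(d,N)$.*

Fix $0<r\le\infty$ and $F\in L_r([-1,2]^d)$, continuous if $r=\infty$. Write $e(K)=e_r(F,K)$, let $P_K$ attain this infimum, and put $M(K)=\sup_{K^*}|P_K|$. Equivalence of quasi-norms on $\mathcal P$ gives constants $C_L\ge1$ with

$$e(Q)+\sup_{Q^*}|P_Q-P_K|\le C_L\,e(K),\qquad Q\in\mathcal D_L(K). \tag{A.1}$$

Call $K$ *regular* if

$$K\ne[0,1)^d,\qquad \inf_{K^*}|P_K|>\frac{M(K)}4,\qquad e(K)\le\frac{M(K)}{8C_1},$$

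and *singular* otherwise. Put

$$u(K)=e(K)+M(K)\,\mathbb 1(K\text{ singular}).$$

The next lemma is the central estimate. It says that on singular cubes the size of $F$ obeys the same bound as its approximation error.

**Lemma 2.** *Let $\kappa=1$, or let $\kappa=2$ and $F\ge0$. If $0<t,q\le\infty$ and $0<\sigma<\kappa+1/t$, then*

$$\big\|(2^{j\sigma}\|u\|_{j,t})_j\big\|_{\ell_q}\lesssim\|F\|_r+\big\|(2^{j\sigma}\|e\|_{j,t})_j\big\|_{\ell_q}.$$

**Lemma 3.** *For $Q\in\mathcal D_j$, let $Q^{(l)}$ be its ancestor in $\mathcal D_{j-l}$. Then*

$$e_{r/\gamma}(|F|^\gamma,Q)\lesssim\sum_{l=0}^j2^{-lN}v(Q^{(l)})$$

*in each of the following cases:*

- *(i) $0<\gamma\le1$ and $v=u^\gamma$;*
- *(ii) $r=\infty$, $\gamma>0$, and $v=M^{\gamma-1}e$ on regular cubes, $v=u^\gamma$ on singular cubes.*

For the last lemma, put $\xi_I=Z_I-\|\vartheta\|_I$, $m(Q)=\sup_Q\sqrt f$, and

$$V_Q=\Big(\sup_T\sum_{I\in T}(n\xi_I^2-6)\Big)_+,\qquad \Delta_Q(P)=\Gamma_Q(P)-\Gamma_Q^*\ge0,$$

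where $T$ runs over the partitions of $Q$. Partitions of disjoint cubes can be joined. Hence, for any partition $S$ of $Q$,

$$\sum_{R\in S}\Gamma_R(P)\le\Gamma_Q(P),\qquad \sum_{R\in S}V_R\le V_Q+6\,\#S. \tag{A.2}$$

**Lemma 4.** *Suppose (a1) holds and $f$ is bounded. For every dyadic cube $Q$:*

- *(i) $\mathbb E\exp(V_Q/2)\le2$.*
- *(ii) $\Gamma_Q^*\le2Wn|Q|\varepsilon(Q)^2+2V_Q$.*
- *(iii) There is $B=B(d,N,W)$ with the following property. Let $P\in\mathcal P$, and suppose that $Q$ is inactive or that $\sup_Q\big||P|-\vartheta\big|\ge B\,m(Q)$. Then*

$$n|Q|\sup_Q(|P|-\vartheta)^2\lesssim\Delta_Q(P)+1+V_Q.$$

### Proof of Theorem 1

Take $\kappa=2$ for nonnegative $F$ and $\kappa=1$ otherwise. Put $r=p$, $\tau=p/\gamma$ and $\nu=\min(\tau,1)$. By Lemma 3(i),

$$\big(2^{j\gamma s}\|e_\tau(|F|^\gamma,\cdot)\|_{j,\tau}\big)^\nu\lesssim\sum_{l=0}^j2^{-l(N-\gamma s)\nu}\big(2^{(j-l)s}\|u\|_{j-l,p}\big)^{\gamma\nu}. \tag{A.3}$$

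Convolution with a decaying geometric sequence is bounded on $\ell_z$ for every $0<z\le\infty$. Also $\||F|^\gamma\|_\tau=\|F\|_p^\gamma$. If $s<\kappa+1/p$, then (B1) and Lemma 2, with $t=p$ and $\sigma=s$, give (5).

For the converse, take $N>s\ge\kappa+1/p$. Let $F$ be a periodic function of $x_1$ alone, smooth away from the integers and nonnegative if $\kappa=2$. Near zero, let it equal $x_1^\kappa\lambda(x_1)$, where $\lambda\equiv1$ or $\lambda(x)=\log(1/|x|)$.

With the first choice, $F\in C^\infty$. With the second, $\omega_N(F,h)_p\lesssim h^{\kappa+1/p}$. Indeed, on $|x_1|\le3Nh$ the function differs from the polynomial $x_1^\kappa\log(1/h)$ by $O(h^\kappa)$, and its $N$-th derivative is $O(|x_1|^{\kappa-N})$ away from zero.

With either choice, as $h\to0$,

$$\frac{|F(hx)|^\gamma}{h^{\kappa\gamma}\lambda(h)^\gamma}\longrightarrow|x_1|^{\kappa\gamma}$$

uniformly on compact sets. Since $0<\kappa\gamma<2$, the limit fails to be smooth exactly at $x_1=0$. Its $N$-th difference with unit step in $x_1$ is therefore not identically zero, and

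$$\omega_N(|F|^\gamma,h)_\tau\gtrsim h^{\gamma(\kappa+1/p)}\lambda(h)^\gamma.$$

The first choice is a counterexample if $s>\kappa+1/p$, or if $s=\kappa+1/p$ and $q<\infty$. The second covers $s=\kappa+1/p$ and $q=\infty$. ∎

### Proof of Theorem 2

The set $\mathcal A$ is finite and closed under taking parents. Every active cube satisfies

$$\frac1{n|Q|}\le m(Q)^2, \tag{A.4}$$

because $\varepsilon(Q)\le m(Q)$ and $\sup f\ge1$. Write $\Sigma=n^{-1}\sum_{Q\in\mathcal A}m(Q)^{4a-2}$ and $\chi=\hat\vartheta-\vartheta$.

The variable $1/\hat\mu$ is an average of independent variables in $[1/W,1]$ with mean $1/\mu$. Hence $\hat\mu\le W$ and $\mathbb E(\hat\mu^a-\mu^a)^2\lesssim1/n$. Also $\int\vartheta^{4a}\le\sup f^{2a-1}$. By the mean value theorem, it suffices to prove

$$\mathbb E\int(\vartheta\vee\hat\vartheta)^{4a-2}\chi^2\lesssim\Sigma. \tag{A.5}$$

We divide the cubes of $\hat S$ into three groups.

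*Step 1: inactive cubes.* Each lies in a maximal inactive cube $Q$, whose parent $Q'$ is active. The members of $\hat S$ inside such a $Q$ form a partition $S_Q$ of $Q$. Replacing $S_Q$ by $\{Q\}$ cannot lower the criterion, so Lemma 4(ii) gives

$$6A\,\#S_Q\le\Gamma_Q^*+\Lambda\le2W+\Lambda+2V_Q.$$

Apply Lemma 4(iii) to each $R\in S_Q$, where $\Delta_R(\hat P_R)=0$. With (A.2), this gives

$$n\sum_{R\in S_Q}|R|\sup_R\chi^2\lesssim1+V_Q.$$

Each subdivision adds $2^d-1\ge d$ cubes, so $|R|\ge2^{-\#S_Q}|Q|$ for $R\in S_Q$. Using (A.4) for $Q'$, we get

$$\sup_Q\chi^2\lesssim m(Q')^2(1+V_Q)\,2^{V_Q/(3A)}.$$

The integral in (A.5) over $Q$ is therefore at most a constant times

$$n^{-1}m(Q')^{4a-2}(1+V_Q)^{2a}\,2^{2V_Q/3}.$$

Since $\frac23\log2<\frac12$, Lemma 4(i) bounds the expectation of the last two factors. Summing over all maximal inactive cubes, which form a nonrandom family, gives $O(\Sigma)$.

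*Step 2: active $R\in\hat S$ with $\sup_R|\chi|\ge B\,m(R)$.* Lemma 4(iii) gives $n|R|\sup_R\chi^2\lesssim1+V_R$. By (A.4), also $\sup_R\chi^2\lesssim m(R)^2(1+V_R)$. The integral over $R$ is thus at most a constant times $n^{-1}m(R)^{4a-2}(1+V_R)^{2a}$. Summing this bound over $\mathcal A$ and taking expectations gives $O(\Sigma)$.

*Step 3: the remaining cubes.* Let $X$ be their union. On each of them, $\vartheta\vee\hat\vartheta\le(B+1)m(R)$. For $\lambda\ge0$, put

$$X_\lambda=\{x\in X:\vartheta\vee\hat\vartheta>(B+1)\lambda\},\qquad \mathcal A_\lambda=\{Q\in\mathcal A:m(Q)>\lambda\}.$$

The family $\mathcal A_\lambda$ is closed under taking parents. Let $\mathcal O_\lambda$ consist of the children of its members that are not themselves members.

If $R\in\hat S$ meets $X_\lambda$, then $R\in\mathcal A_\lambda$. The cubes of $\mathcal O_\lambda$ inside $R$ then form a partition $T_R$ of $R$. By (A.2) and the optimality of $\hat S$,

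$$\sum_{Q\in T_R}\Gamma_Q(\hat P_R)\le\Gamma_R^*\le\sum_{Q\in T_R}(\Gamma_Q^*+\Lambda).$$

Hence $\sum_{Q\in T_R}\Delta_Q(\hat P_R)\le\Lambda\,\#T_R$.

Let $Q\in T_R$ meet $X_\lambda$. Either $Q$ is inactive, or $m(Q)\le\lambda$. In the second case, $\chi>B\lambda\ge B\,m(Q)$ on $Q\cap X_\lambda$. Lemma 4(iii) applies in both cases, so

$$n\,\mathbb E\int_{X_\lambda}\chi^2\lesssim\sum_{Q\in\mathcal O_\lambda}(1+\mathbb EV_Q)\lesssim\#\mathcal A_\lambda.$$

If $a=1/2$, take $\lambda=0$. If $a>1/2$, integrate with respect to $d(\lambda^{4a-2})$. Either way, $X$ contributes $O(\Sigma)$ to (A.5). ∎

### Proof of Theorem 3

*Upper bound.* Let $F$ be the extension of $f^b$ given by (B2). It is bounded, and it is nonnegative when $\kappa=2$. Take $r=\infty$, and put

$$\gamma=\frac1{2b},\qquad \alpha=\frac{2a-1}b,\qquad t_0=\alpha+2\gamma(1-\rho)=\frac{2a-\rho}b.$$

On the unit cube, $\sqrt f=F^\gamma$ and $f^{2a-1}=F^\alpha$. From (6) and $N>s+d/2$,

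$$t_0\ge\frac{\rho d}s,\qquad \zeta:=\frac{\rho d}{2s(1-\rho)}\le1,\qquad 2(1-\rho)>\frac dN. \tag{A.6}$$

Let $v$ be as in Lemma 3(ii). If $n|Q|\varepsilon(Q)^2>1$, that lemma gives

$$1\lesssim\sum_l2^{-ld/2}\,2^{-lN}\sqrt{n|Q^{(l)}|}\;v(Q^{(l)}).$$

Put $x_K=C\sqrt{n|K|}\,v(K)$ with $C$ large enough. Then $x_K\ge2^{lN}$ for some ancestor $K=Q^{(l)}$. A given $K$ accounts in this way for at most $2x_K^{d/N}$ cubes $Q$. By Theorem 2, it is enough to show

$$\sum_{K:\,x_K\ge1}\big(M(K)+e(K)\big)^\alpha\,x_K^{d/N}\lesssim n^{1-\rho}. \tag{A.7}$$

*Regular cubes.* Let $F^\#(y)=\sup_{K\ni y}|K|^{-s/d}e(K)$. By (B2), $\|F^\#\|_p\lesssim1$. If $K$ is regular and $y\in K$, then $M(K)\asymp F(y)>0$ and $v(K)\le M(K)^{\gamma-\zeta}e(K)^\zeta$. Since $1/2+s\zeta/d=1/(2(1-\rho))$, it follows that

$$x_K^{2(1-\rho)}\le|K|\,\Xi(y),\qquad \Xi=Cn^{1-\rho}F^{2\gamma(1-\rho)-\rho d/s}(F^\#)^{\rho d/s}.$$

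In particular, $x_K\ge1$ forces $|K|\,\Xi(y)\ge1$. By the last inequality in (A.6), summing a geometric series gives

$$\sum_{K\ni y\ \text{regular},\ x_K\ge1}|K|^{-1}x_K^{d/N}\lesssim\Xi(y).$$

The regular cubes thus contribute to (A.7) at most a constant times

$$\int_{\{F>0\}}F^\alpha\,\Xi\lesssim n^{1-\rho}\int F^{t_0-\rho d/s}(F^\#)^{\rho d/s}\lesssim n^{1-\rho},$$

with integrals over the unit cube. The last step uses $t_0\ge\rho d/s$ and $\rho d/s<p$.

*Singular cubes.* Put $\sigma=\rho d/t_0\le s$. Assumption (a3) is equivalent to $\sigma<\kappa+1/t_0$. For $\eta=\pm\eta_0$, set

$$\nu=2(1-\rho)+\eta,\qquad t=\alpha+\gamma\nu=t_0+\gamma\eta.$$

Choose $\eta_0>0$ so small that, for both signs, $\nu\ge d/N$, $t>0$, $\sigma t<d$ and $\sigma<\kappa+1/t$.

We have $\sum_{K\in\mathcal D_j}e(K)^t\lesssim2^{j(d-\sigma t)}$. For $t\le p$, this follows from (B2) and Hölder's inequality. For $t>p$, the sum is at most a constant times $\sum e(K)^p\lesssim2^{j(d-sp)}\le1$. By Lemma 2 with $q=\infty$, the same bound holds for $u$.

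On singular cubes, $M+e=u$ and $v=u^\gamma$. Their contribution to (A.7) at level $j$ is therefore at most a constant times

$$(n2^{-jd})^{\nu/2}\sum_{K\in\mathcal D_j}u(K)^t\lesssim n^{1-\rho}\Big(\sqrt n\,2^{-j(d/2+\sigma\gamma)}\Big)^\eta.$$

For each $j$, choose the sign of $\eta$ that makes the last factor at most one. These factors form two geometric series with bounded sum, and (A.7) follows.

*Lower bound.* Let $F_0$ be either the constant one, or a smooth periodic nonnegative function that vanishes on $\{0\le x_1\le1/2\}$ and has $\int F_0^{1/b}=1$. For $1/h$ a multiple of four, tile that half-cube by cubes of side $h$. Group them into $k\asymp h^{-d}$ pairs.

Fix a nonzero smooth $\varphi\ge0$ supported in $(0,1)^d$. For $\omega\in\{0,1\}^k$, obtain $F_\omega$ by adding to $F_0$ a translate of $h^s\varphi(\cdot/h)$ in one cube of each pair, chosen by $\omega$. The integral $c_h=\int F_\omega^{1/b}$ lies in $[1,C]$ and does not depend on $\omega$. Put $f_\omega=F_\omega^{1/b}/c_h$. Since $\omega_N(F_\omega-F_0,z)_p\lesssim h^s\min(1,z/h)^N$, every $f_\omega$ lies in $\mathcal F$ when $U$ is large.

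For fixed $c>0$, each coordinate in which $\omega$ and $\omega'$ differ contributes the same amount to $\|f_\omega^c-f_{\omega'}^c\|_2^2$. This amount is of order $h^{d+2s}$ for the first choice of $F_0$, and $h^{d+2cs/b}$ for the second.

The root of the observed density is $\sqrt{g_\omega}=\sqrt{wf_\omega}/\|\sqrt{wf_\omega}\|_2$, and the denominator is at least one. Hence

$$\|\sqrt{g_\omega}-\sqrt{g_{\omega'}}\|_2^2\le4W\|\sqrt{f_\omega}-\sqrt{f_{\omega'}}\|_2^2.$$

Take $h\asymp n^{-1/(2s+d)}$ in the first case and $h\asymp n^{-b/(s+bd)}$ in the second, with small constants. The $n$-fold product laws of neighbouring hypotheses then have squared Hellinger distance at most one. Assouad's lemma [27, Theorem 2.12] bounds the risk below by a constant times $k$ times the contribution of one coordinate with $c=a$. This gives $n^{-2s/(2s+d)}$ and $n^{-2as/(s+bd)}$, respectively. ∎

### Proof of Theorem 4

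Write $\theta=\sqrt f$, and let $0<\tau\le2$ satisfy $s<2+2/\tau$. Apply Lemmas 2 and 3(i) with $F=f$, $r=\infty$, $\gamma=1/2$ and $t=\tau/2$. As in (A.3), $\|e_\infty(\theta,\cdot)\|_{j,\tau}\lesssim2^{-js/2}$.

For a fixed $j_0$, each wavelet of level $j\ge j_0$ is supported in some $K^*$ with $K\in\mathcal D_{j-j_0}$, and boundedly many wavelets correspond to each $K$. The vanishing moments give $|\beta_I|\lesssim2^{-jd/2}e_\infty(\theta,K)$. Thus

$$\sum_{I\text{ of level }j}|\beta_I|^\tau\lesssim2^{jd-j\tau(s+d)/2}.$$

Let $2^J\asymp n^{1/(s+d)}$. If $s<3$, the choice $\tau=2$ gives the linear bound. If $s(d-1)<3d$, there is $\tau\in(2d/(s+d),2)$ with $s<2+2/\tau$. Then

$$\mathcal R_n^{\rm thr}\lesssim\frac{2^{Jd}}n+n^{\tau/2-1}\sum_{j\ge J}2^{jd-j\tau(s+d)/2}\lesssim\frac{2^{Jd}}n.$$

Now let $\theta=\sqrt2\,|\sin\pi x_1|$, and let $\phi,\psi$ be the univariate scaling function and wavelet. Some integer $k$ has $\int|x|\psi(x-k)\,dx\ne0$. Otherwise, by homogeneity, all detail coefficients of $|x|$ would vanish. Then $|x|$ would be a locally finite combination of translates of $\phi\in C^1$, which is impossible.

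For large $j$, the $2^{j(d-1)}$ wavelets $\psi_{jk}(x_1)\prod_{i\ge2}\phi_{jk_i}(x_i)$ therefore have coefficients of exact order $2^{-j(d+2)/2}$. The squared distance from $\theta$ to $V_J$ is thus at least $c2^{-3J}$, which gives the bound on $\mathcal R_n^{\rm lin}$. The level with $2^{j(d+2)}\asymp n$ gives the bound on $\mathcal R_n^{\rm thr}$.

Finally, let $d=1$ and $\theta_G=\theta\circ G^{-1}$. Then $\theta_G(y)\sim cy^{1/3}$ as $y\downarrow0$. For $u\in V_J$,

$$\|\theta-u\circ G\|_2^2=\int_0^1\frac{(\theta_G-u)^2}{\theta_G^2}\gtrsim2^{-J}\int_0^1\big(2^{J/3}\theta_G(2^{-J}z)-\tilde u(z)\big)^2dz,$$

where $\tilde u$ lies in the span of the integer translates of $\phi$, restricted to $[0,1]$. This is a finite-dimensional subspace of $C^1[0,1]$, so it is at positive distance from $z^{1/3}$. The approximation error is therefore at least $c2^{-J}$ for large $J$, and for all $J$ because the spaces are nested. Hence $\mathcal R_n^{\rm warp}\gtrsim n^{-1/2}$. ∎

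### Proof of Lemma 1

By scaling, take $K=[0,1)^d$, and put $h=2^{-L}$. All derivatives of $P$ are bounded by a constant on $K^*$. Let $\Theta(P,Q)>0$ and $M_Q=\sup_{Q^*}|P|$. The oscillation of $|P|$ on $Q^*$ exceeds $M_Q/2$, so

$$M_Q\lesssim h\sup_{Q^*}|\nabla P|\lesssim h. \tag{A.8}$$

By equivalence of norms on $\mathcal P$, some $i$ satisfies $|\partial_iP|\ge c\sup_{Q^*}|\nabla P|$ on a fixed fraction of $Q$. On that part of $Q$ we have $h|\partial_iP|>c'|P|$.

Restrict $P$ to a line parallel to the $i$-th axis. If the restriction is constant, the last inequality fails everywhere on the line. Otherwise $|\partial_iP/P|\le\sum_z|x_i-z|^{-1}$, where $z$ runs over fewer than $N$ complex zeros. The inequality then holds on a set of length $O(h)$. By Fubini's theorem, the cubes $Q$ in question have total volume $O(h)$, which gives the count.

Suppose now that $P+h^2\ge0$ on $K^*$. We use the argument behind Glaeser's inequality. A point $x\in Q^*$ is at distance at least $1/2$ from the boundary of $K^*$. For a large constant $C'$, the point $y=x-\nabla P(x)/C'$ lies in $K^*$, and Taylor's formula gives

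$$0\le P(y)+h^2\le P(x)+h^2-\frac{|\nabla P(x)|^2}{2C'}.$$

With (A.8), this yields $M_Q\lesssim h\sqrt{M_Q+h^2}$. Hence $M_Q\lesssim h^2$. ∎

### Proof of Lemma 2

Write $\Theta(K)=\Theta(P_K,K)$. A singular cube other than the unit cube has $\Theta(K)\ge M(K)/2$ or $M(K)<8C_1e(K)$. Thus $u\lesssim e+\Theta$ on all cubes but the unit cube, where $u\lesssim\|F\|_r$. It suffices to prove the lemma with $\Theta$ in place of $u$.

We claim that, for all large $L$ and all $K$,

$$\Big(2^{-Ld}\sum_{Q\in\mathcal D_L(K)}\Theta(Q)^t\Big)^{1/t}\le C\,2^{-L(\kappa+1/t)}\Theta(K)+C'_L\,e(K), \tag{A.9}$$

where $C$ does not depend on $L$.

By (A.1), $\Theta(Q)\le\Theta(P_K,Q)+3C_Le(K)$. We may therefore replace $\Theta(Q)$ by $\Theta(P_K,Q)$ in (A.9). The case $M(K)=0$ is trivial, so we normalize $M(K)=1$.

Suppose first that $\kappa=2$ and $P_K<-2^{-2L}$ somewhere on $K^*$. Then $P_K\le-2^{-2L-1}$ on a fraction $c2^{-2Ld}$ of $K^*$. Since $F\ge0$, this forces $e(K)\ge c2^{-2L(1+d/r)}$. As $\Theta(P_K,Q)\le1$, the term $C_L'e(K)$ alone gives (A.9).

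In all other cases, Lemma 1 bounds the left side by $C2^{-L(\kappa+1/t)}$. If the left side is nonzero, the same lemma gives $\inf_{K^*}|P_K|\le C2^{-L}\le1/4$, so $\Theta(K)\ge1/2$. This proves (A.9).

Put $y_j=2^{j\sigma}\|\Theta\|_{j,t}$ and $z_j=2^{j\sigma}\|e\|_{j,t}$. Taking $\|\cdot\|_{j,t}$ in (A.9) gives

$$y_{j+L}\le C2^{-L(\kappa+1/t-\sigma)}y_j+C''_Lz_j,$$

with $C$ still independent of $L$. Fix $L$ so that the coefficient of $y_j$ is at most $1/2$. Since $y_j\lesssim\|F\|_r$ for $j<L$, iteration gives $\|y\|_{\ell_q}\lesssim\|F\|_r+\|z\|_{\ell_q}$. ∎

### Proof of Lemma 3

If $Q$ is singular, the zero polynomial gives the bound $C(M(Q)+e(Q))^\gamma=Cv(Q)$.

Let $Q$ be regular. Replacing $|F|^\gamma$ by $|P_Q|^\gamma$ costs at most $Cv(Q)$. In case (i), this follows from $\big||F|^\gamma-|P_Q|^\gamma\big|\le|F-P_Q|^\gamma$. In case (ii), it follows from the mean value theorem, because $|F|\asymp|P_Q|\asymp M(Q)$ on $Q^*$.

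Write $K_i=Q^{(i)}$. Choose $l$ so that $K_0,\dots,K_l$ are regular and $K_{l+1}$ is singular. Then

$$|P_Q|^\gamma=|P_{K_l}|^\gamma+\sum_{i=1}^{l}\big(|P_{K_{i-1}}|^\gamma-|P_{K_i}|^\gamma\big).$$

Put $D=P_{K_{i-1}}-P_{K_i}$. On $K_{i-1}^*$ we have $|D|\le C_1e(K_i)\le M(K_i)/8$. For $0\le z\le1$, the polynomial $P_{K_i}+zD$ thus has constant sign there, and its modulus lies between $M(K_i)/8$ and $2M(K_i)$. The $i$-th summand equals

$$\pm\gamma\int_0^1|P_{K_i}+zD|^{\gamma-1}D\,dz.$$

By Markov's inequality for polynomials and the chain rule, its derivatives of order $N$ on $K_{i-1}^*$ are at most

$$C2^{(j-i)N}M(K_i)^{\gamma-1}e(K_i)\le C2^{(j-i)N}v(K_i).$$

In case (i), the last step uses $e(K_i)\le M(K_i)$.

In the same way, the derivatives of order $N$ of $|P_{K_l}|^\gamma$ are at most $C2^{(j-l)N}M(K_l)^\gamma$. By (A.1), $M(K_l)^\gamma\lesssim v(K_{l+1})$. Taylor's formula on $Q^*$, whose diameter is of order $2^{-j}$, completes the proof. ∎

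### Proof of Lemma 4

(i) We use the following result of Agrawal [1]. If $\hat\pi$ is the empirical distribution of $n$ independent draws from a law $\pi$ on $k+1$ points, then

$$\mathbb E\exp\{zn\,\mathrm{KL}(\hat\pi\,\|\,\pi)\}\le(1-z)^{-k},\qquad 0\le z<1.$$

Apply it with $z=1/2$ to the $k$ cubes of a partition $T$ of $Q$, together with the complement of $Q$. Since $\sum(\sqrt{\hat\pi_i}-\sqrt{\pi_i})^2\le\mathrm{KL}(\hat\pi\,\|\,\pi)$, we get $\mathbb E\exp(\frac n2\sum_{I\in T}\xi_I^2)\le2^k$.

A partition with $k$ cubes is a tree with fewer than $2k$ nodes, and it can be coded with one bit per node. There are thus at most $4^k$ such partitions. Therefore

$$\mathbb E\exp(V_Q/2)\le1+\sum_{k\ge1}8^k\exp(-3k)\le2.$$

(ii) Since $\mu\ge1$, there is $P'\in\mathcal P$ with $\sup_Q|\vartheta-P'|\le\varepsilon(Q)$. For $I\subseteq Q$,

$$n(Z_I-\|P'\|_I)^2-12\le2(n\xi_I^2-6)+2n\|\vartheta-P'\|_I^2.$$

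Summing over a partition of $Q$ gives the claim.

(iii) With the same $P'$, put $M_\pm=\sup_Q|P\pm P'|$. A product of nonzero polynomials is nonzero, so compactness gives $\sup_Q|P^2-P'^2|\ge cM_+M_-$. By Markov's inequality, there are $L=L(d,N)$ and $I\in\mathcal D_L(Q)$ such that, on $I$, the polynomial $P^2-P'^2$ has constant sign and modulus at least $cM_+M_-/2$. Consequently,

$$\big|\|P\|_I^2-\|P'\|_I^2\big|\gtrsim M_+M_-\int_Iw,\qquad \|P\|_I+\|P'\|_I\le2\max(M_+,M_-)\Big(\int_Iw\Big)^{1/2}.$$

Since $\big||P|-|P'|\big|\le\min(M_+,M_-)$ on $Q$ and $w\ge1$, we obtain

$$\sqrt{|Q|}\,\sup_Q\big||P|-|P'|\big|\lesssim\big|\|P\|_I-\|P'\|_I\big|\le\big|\|P\|_I-Z_I\big|+|\xi_I|+\sqrt{W|Q|}\,\varepsilon(Q).$$

The partition $T=\mathcal D_L(Q)$ shows that

$$n(Z_I-\|P\|_I)^2\le\Gamma_Q(P)+12\cdot2^{Ld},\qquad n\xi_I^2\le V_Q+6\cdot2^{Ld}.$$

Combining these bounds with (ii) gives, for some $C_0=C_0(d,N,W)$,

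$$n|Q|\sup_Q(|P|-\vartheta)^2\le C_0\big\{\Delta_Q(P)+1+V_Q+n|Q|\varepsilon(Q)^2\big\}.$$

If $Q$ is inactive, the last term in braces is at most one. In the other case, take $B=\sqrt{2C_0}$. Since $\varepsilon(Q)\le m(Q)$, the last term then contributes at most half of the left side and can be absorbed. ∎
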